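# Mean Square Differentiability on Spheres: A Short Proof by the Second Derivative Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothness of a spatial process is usually read from its covariance function. Consider an isotropic process on a $d$-dimensional sphere whose covariance function is an absolutely convergent Fourier series in great circle distance. Guinness and Fuentes (2016) showed that three properties are equivalent: the process has $m$ mean square derivatives along great circles, the Fourier coefficients have a finite moment of order $2m$, and the evenly extended covariance function has a derivative of order $2m$ at the origin. Their proof rests on three quoted theorems about stationary processes and characteristic functions. We give a self-contained proof for all $d$ and $m$ that needs only orthogonality and one-variable calculus. The main observation is that each tail of a convergent cosine series with nonnegative coefficients is largest at the origin, so the second derivative test bounds the partial sums of the next even moment.

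*Keywords:* covariance functions, Fourier series, isotropy, spectral moments

## 1. Introduction

When a spatial process is interpolated from dense observations, the predictions and their estimated errors depend strongly on the smoothness that the model assigns to the process (Stein, 1999). For global data, it is therefore useful to be able to count the mean square derivatives of a process on a sphere by inspecting its covariance function. Theorem 1 of Guinness and Fuentes (2016) does this for isotropic processes, in terms of either the Fourier coefficients of the covariance function or its derivatives at zero. Alegría et al. (2021) used the theorem to determine the smoothness of their spherical analogue of the Matérn family.

The original proof extends the process from a great circle periodically to the real line and then appeals to three results. These are Bochner's theorem, the spectral criterion for mean square differentiability (Stein, 1999), and the equivalence between even moments of a measure and even derivatives of its characteristic function (Chung, 2001, Theorem 6.4.1). Trübner and Ziegel (2017, Lemma 2.1) obtain a related moment condition on Gegenbauer coefficients, and they too quote the corresponding fact on the line.

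The substantive step in these results is the passage from a derivative at one point to a finite moment. The standard argument expresses the derivative as a limit of symmetric difference quotients and then applies Fatou's lemma. This is done either two orders at a time (Chung, 2001) or with one difference of order $2m$ (Lukacs, 1970, Section 2.3). Recent accounts also rely on Fatou's lemma (Schilling, 2016, Theorem A.2; Forré, 2026, Lemma A.3).

We replace that argument with the fact that a second derivative at a maximum cannot be positive. Subtracting finitely many terms from a cosine series does not affect its differentiability. If the coefficients are nonnegative, what remains has a maximum at zero, and the sign of its second derivative there is exactly the moment bound required. Our other ingredients are classical: the orthogonal expansion of a periodic stationary process (see Yaglom, 1987), differentiation of a covariance in each argument (see Cramér and Leadbetter, 1967), and an induction over even moments as in Chung (2001).

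Section 2 gives the definitions and states the theorem, whose complete proof is in Appendix A. Section 3 compares the proof with the existing ones, and Section 4 concludes with a brief discussion.

## 2. Differentiability Along Great Circles

For $d\ge1$, let $\mathbb S^d$ be the unit sphere in $\mathbb R^{d+1}$. A real process $Z$ on $\mathbb S^d$ with finite variance is isotropic, with covariance function $\psi:[0,\pi]\to\mathbb R$, if its mean is constant and

$$\mathrm{Cov}(Z(\boldsymbol x),Z(\boldsymbol y))=\psi(\arccos(\boldsymbol x\cdot\boldsymbol y)).$$

Subtracting the mean changes no difference quotient, so we take the mean to be zero.

We extend $\psi$ to an even, $2\pi$-periodic function on $\mathbb R$, and all derivatives of $\psi$ refer to this extension, as in Trübner and Ziegel (2017). The existence of $\psi^{(2m)}(0)$ has its ordinary meaning: $\psi$ has $2m-1$ derivatives near zero, and the last of them has a finite derivative at zero.

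Every great circle can be parametrized by arc length as $\boldsymbol u\cos t+\boldsymbol v\sin t$, with $\boldsymbol u$ and $\boldsymbol v$ orthonormal. The restriction $Y(t)=Z(\boldsymbol u\cos t+\boldsymbol v\sin t)$ then satisfies

$$E[Y(s)Y(t)]=\psi(s-t),\qquad s,t\in\mathbb R. \tag{1}$$

Following Guinness and Fuentes (2016), we call $Z$ $m$ times mean square differentiable if, for every such restriction $Y=Y^{(0)}$, the limits

$$Y^{(j+1)}(t)=\lim_{\varepsilon\to0}\frac{Y^{(j)}(t+\varepsilon)-Y^{(j)}(t)}{\varepsilon},\qquad j=0,\dots,m-1,$$

exist in mean square at every $t$. These limits automatically lie in the closed real linear span of $Z$.

**Theorem 1** (Guinness and Fuentes, 2016). *Let $d,m\ge1$ be integers, and let $Z$ be an isotropic process on $\mathbb S^d$ whose covariance function is given by the absolutely convergent series*

$$\psi(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}f_ke^{ik\theta},\qquad\theta\in\mathbb R. \tag{2}$$

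*Then each of the following conditions implies the other two:*

1. *$Z$ has $m$ mean square derivatives, in the sense defined above.*
2. *$\sum_{k\in\mathbb Z}k^{2m}f_k<\infty$.*
3. *$\psi$ has a finite derivative of order $2m$ at zero.*

Appendix A proves the cycle $2\Rightarrow1\Rightarrow3\Rightarrow2$. The three steps are to differentiate a uniformly convergent series, to differentiate (1), and to apply the second derivative test.

Absolute convergence in (2) is implicit in the original statement, whose proof treats the $f_k$ as the masses of a finite measure. We do not assume that the $f_k$ are nonnegative, since this comes out of the proof. Every continuous isotropic covariance function has an expansion (2), by the theorem of Schoenberg (1942) applied to a great circle. We need that fact only for the following corollary on chordal distance, whose "if" part is the argument of Guinness and Fuentes (2016, Corollary 1).

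**Corollary 1.** *Let $K$ be a continuous isotropic covariance function on $\mathbb R^{d+1}$, written as a function of distance and extended evenly to $\mathbb R$. An isotropic process on $\mathbb S^d$ with covariance function $\psi(\theta)=K(2\sin(\theta/2))$ is $m$ times mean square differentiable if and only if $K^{(2m)}(0)$ exists and is finite.*

*Proof.* Since $\psi$ is continuous, Theorem 1 applies. Near zero we have both $\psi(\theta)=K(2\sin(\theta/2))$ and $K(h)=\psi(2\arcsin(h/2))$. The two inner functions are smooth and fix zero, so by the chain rule $\psi^{(2m)}(0)$ exists if and only if $K^{(2m)}(0)$ does. □

## 3. Comparison with Existing Proofs

The proof of Guinness and Fuentes (2016) is brief because its analytic work is done in the sources it cites. Table 1 therefore compares our argument with the standard proofs of those cited results.

| Task | Standard argument | Appendix A |
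|---|---|---|
| Spectral description of the process | Bochner's theorem and the isometry with $L^2$ of the spectral measure | Two inner products |
| From a moment to derivatives of the process | Dominated convergence for difference quotients, repeated at each order | One application of Pythagoras' theorem gives uniform convergence at all orders |
| From derivatives of the process to a moment | A separate converse argument in the spectral domain | Follows from the cycle, after differentiating (1) |
| From $\psi^{(2m)}(0)$ to a moment | A symmetric difference formula for the derivative, its spectral expression, and Fatou's lemma | The second derivative test |

Table 1: Ingredients of a complete proof of Theorem 1.

The first three savings come from arranging classical facts to suit the circle, and a textbook proof could be shortened in the same way. The last is a change of argument. Even after such shortening, the standard proof must show by Taylor's theorem or l'Hôpital's rule that a symmetric difference quotient converges to the derivative. It must then compute that quotient spectrally and carry the limit through an infinite sum. Using one difference of order $2m$ avoids the induction, but it requires the higher-order difference formula and still needs the passage to the limit.

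In our version of this step there is no difference formula and no step size to send to zero. The two new derivatives are taken only of $\psi^{(2j)}$, where they exist by hypothesis, and of a finite sum of cosines.

## 4. Discussion

We have proved the characterization of Guinness and Fuentes (2016) in every dimension and for every order, without quoting any result on positive definite functions, stationary processes, or characteristic functions. The proof requires neither Gaussianity nor the existence of $\psi^{(2m)}$ away from the origin. Like the original theorem, it concerns mean square derivatives and makes no statement about sample paths.

The theorem and the first three parts of Appendix A are known mathematics. Our contribution is the last part, together with an arrangement in which no further implication is needed. We have not seen the second derivative test used for this purpose, although an argument this elementary may have been noticed before.

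## Appendix A. Proof of Theorem 1

*Proof.* Put $a_k=f_k/(2\pi)$, and let $Y$ be the restriction of $Z$ to an arbitrary great circle. We work in the Hilbert space of complex square integrable random variables, with $\langle U,V\rangle=E[U\overline V]$, and we use the convention $0^0=1$.

**Expansion of $Y$.** By (1), $\|Y(s)-Y(t)\|^2=2\psi(0)-2\psi(s-t)$, and $\psi$ is continuous by (2). Thus $Y$ is continuous, and we can form the Riemann integrals

$$\xi_k=\frac1{2\pi}\int_0^{2\pi}e^{-iks}\,Y(s)\,ds.$$

From (1) and (2),

$$\langle\xi_k,Y(t)\rangle=\frac1{2\pi}\int_0^{2\pi}e^{-iks}\psi(s-t)\,ds=a_ke^{-ikt},
\qquad
\langle\xi_k,\xi_l\rangle=\frac1{2\pi}\int_0^{2\pi}e^{ilt}a_ke^{-ikt}\,dt=a_k\delta_{kl}.$$

Hence the $\xi_k$ are orthogonal, $a_k=\|\xi_k\|^2\ge0$, and

$$\Big\|Y(t)-\sum_{|k|\le N}e^{ikt}\xi_k\Big\|^2=\psi(0)-\sum_{|k|\le N}a_k\longrightarrow0\qquad\text{as }N\to\infty. \tag{A.1}$$

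**$2\Rightarrow1$.** For $0\le j\le m$ and $0\le N<M$, Pythagoras' theorem gives

$$\Big\|\sum_{N<|k|\le M}(ik)^je^{ikt}\xi_k\Big\|^2=\sum_{N<|k|\le M}k^{2j}a_k\le\sum_{|k|>N}k^{2m}a_k.$$

The bound does not depend on $t$ and tends to zero as $N\to\infty$. Each series $Y_j(t)=\sum_k(ik)^je^{ikt}\xi_k$ therefore converges uniformly to a continuous function, and $Y_0=Y$ by (A.1). For $j<m$, termwise integration gives $Y_j(t)-Y_j(0)=\int_0^tY_{j+1}(s)\,ds$, so $Y_j'=Y_{j+1}$. Since the great circle was arbitrary, condition 1 holds.

**$1\Rightarrow3$.** Differentiate the identity $\langle Y(s),Y(t)\rangle=\psi(s-t)$, first $m$ times in $s$ and then $m$ times in $t$. At each step the left side is the inner product of a differentiable function with a fixed vector. It is therefore differentiable, and so is the right side. Thus $\psi^{(2m)}$ exists everywhere, with

$$\langle Y^{(m)}(s),Y^{(m)}(t)\rangle=(-1)^m\psi^{(2m)}(s-t).$$

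**$3\Rightarrow2$.** We show by induction that $\sum_kk^{2j}a_k<\infty$ for $j=0,\dots,m$. For $j=0$ the sum is $\psi(0)$. Suppose that the sum is finite for some $j<m$. Then (2) can be differentiated termwise $2j$ times, because the resulting series converge uniformly. Fix $N$. Taking real parts and subtracting the terms with $|k|\le N$, we obtain

$$g(t):=(-1)^j\psi^{(2j)}(t)-\sum_{|k|\le N}k^{2j}a_k\cos kt=\sum_{|k|>N}k^{2j}a_k\cos kt.$$

The first expression shows that $g''(0)$ exists, since $2j+2\le2m$. The second shows that $g(t)\le g(0)$ for all $t$, since $a_k\ge0$. By the second derivative test, $g''(0)\le0$. Computed from the first expression, this inequality reads

$$\sum_{|k|\le N}k^{2j+2}a_k\le(-1)^{j+1}\psi^{(2j+2)}(0).$$

The right side is finite and does not depend on $N$, so $\sum_kk^{2j+2}a_k<\infty$. This completes the induction. □

## References

Alegría, A., Cuevas-Pacheco, F., Diggle, P., Porcu, E., 2021. The $\mathcal F$-family of covariance functions: A Matérn analogue for modeling random fields on spheres. arXiv:2101.05394.

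Chung, K.L., 2001. A Course in Probability Theory. 3rd ed., Academic Press.

Cramér, H., Leadbetter, M.R., 1967. Stationary and Related Stochastic Processes. Wiley.

Forré, P., 2026. Foundations of independent component analysis. arXiv:2608.13229.

Guinness, J., Fuentes, M., 2016. Isotropic covariance functions on spheres: Some properties and modeling considerations. Journal of Multivariate Analysis 143, 143–152.

Lukacs, E., 1970. Characteristic Functions. 2nd ed., Griffin.

Schilling, R.L., 2016. An introduction to Lévy and Feller processes. arXiv:1603.00251.

Schoenberg, I.J., 1942. Positive definite functions on spheres. Duke Mathematical Journal 9, 96–108.

Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.

Trübner, M., Ziegel, J.F., 2017. Derivatives of isotropic positive definite functions on spheres. Proceedings of the American Mathematical Society 145, 3017–3031.

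Yaglom, A.M., 1987. Correlation Theory of Stationary and Related Random Functions I. Springer.
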